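\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\MDA}{\mathsf{MinDisAgree}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\PP}{\mathcal{P}}

\title{Query Lower Bounds for Approximate Correlation Clustering Without ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Ailon, Bhattacharya and Jaiswal studied correlation clustering into at most $k$ clusters when the algorithm may ask whether two vertices lie in the same optimal cluster. Assuming the Exponential Time Hypothesis (ETH), they showed that for some constant $\eps>0$, a polynomial time $(1+\eps)$-approximation needs $\Omega(k/\mathrm{polylog}\,k)$ such queries. Later lower bounds also rest on ETH or Gap-ETH, which the recent subexponential algorithms for $3$-$\mathsf{SAT}$ refute. We prove larger bounds with no exponential time assumption. For every small fixed $\eps$, the number of queries must be $\Omega(k/(\eps^2\log\log(1/\eps)))$ unless $\NP\subseteq\Ppoly$. It must be $\Omega(k/\eps)$, also when $\eps$ varies with $k$, unless $\NP=\RP$. The latter assumption is necessary for any lower bound. Instead of enumerating the oracle's answers, we construct instances with a random optimal clustering whose answers hide the solution of a hard problem.
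\end{abstract}

\section{Introduction}

An instance of correlation clustering is a complete graph on $n$ vertices in which each edge has a sign. A clustering disagrees with a positive edge if it separates the endpoints, and with a negative edge if it keeps them together. The problem $\MDA$ asks for a clustering with the fewest disagreements. In $\MDA[k]$ at most $k$ clusters may be used, where $k$ is part of the input.

The problem was introduced by Bansal et al.~\cite{BBC} and is $\mathsf{APX}$-hard~\cite{CGW}. For constant $k$ it has approximation schemes~\cite{GG,KS}, whose running time is at least exponential in $k$.

Ashtiani et al.~\cite{AKB} proposed the semi-supervised active clustering (SSAC) framework. An oracle fixes an optimal clustering before the algorithm starts, and answers \emph{same-cluster queries} about pairs of vertices. We allow randomized, adaptive algorithms. They must succeed with probability $2/3$, whichever optimal clustering the oracle has fixed. Ailon, Bhattacharya and Jaiswal~\cite{ABJ} showed that $O(k^{14}\log k\log n/\eps^6)$ queries give a $(1+\eps)$-approximation in polynomial time. They regard the following lower bound as their primary contribution.

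\begin{theorem}[Ailon et al.~\cite{ABJ}]\label{thm:old}
Under ETH, there is a constant $\delta>0$ for which a polynomial time $(1+\delta)$-approximation of $\MDA[k]$ requires $\Omega(k/\mathrm{polylog}\,k)$ same-cluster queries.
\end{theorem}

Saha and Subramanian~\cite{SS} later proved a lower bound of $\Omega(\mathrm{OPT})$ under Gap-ETH, where $\mathrm{OPT}$ is the optimal cost. Both proofs remove the oracle by trying all sequences of answers, so both need an exponential time assumption. In October 2026, two preprints gave $2^{o(n)}$ time algorithms for $3$-$\mathsf{SAT}$~\cite{OAI,Ant}, refuting ETH and hence Gap-ETH. Under the replacement hypothesis advocated in~\cite{MIT}, the proof of Theorem~\ref{thm:old} gives only $k^{1-\gamma}$ for each $\gamma>0$.

We remove the $\mathrm{polylog}\,k$ loss, obtain a nearly quadratic dependence on $1/\eps$, and assume only superpolynomial hardness.

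\begin{theorem}[Main result: Nearly quadratic bound]\label{thm:main}
There are absolute constants $c,\eps_0>0$ such that the following holds for every fixed $0<\eps\le\eps_0$. Unless $\NP\subseteq\Ppoly$, no polynomial time $(1+\eps)$-approximation algorithm for $\MDA[k]$ makes at most
\[
\frac{c\,k}{\eps^2\log\log(1/\eps)}
\]
same-cluster queries for all large $k$. The polynomial may depend on $\eps$.
\end{theorem}

Our second bound uses the weakest possible assumption, since no queries are needed if $\NP=\RP$. It covers fixed $\eps$, fixed $k$, and the ranges in between.

\begin{theorem}[Main result: Minimal assumption]\label{thm:rp}
There are absolute constants $c,\eps_0>0$ such that the following holds. Let $(k_j,\eps_j)$ be computable in time $\mathrm{poly}(j)$, with $k_j\ge40$, $\eps_j\le\eps_0$ and $j\le k_j/\eps_j\le2j$ for all large $j$. Unless $\NP=\RP$, no algorithm running in time $\mathrm{poly}(n,j)$ gives a $(1+\eps_j)$-approximation for $\MDA[k_j]$ with at most $ck_j/\eps_j$ same-cluster queries for all large $j$.
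\end{theorem}

The proof also gives the $\Omega(\mathrm{OPT})$ bound for $\MDA$ assuming only $\NP\ne\RP$. That bound is tight, because $2\,\mathrm{OPT}$ queries suffice for an exact solution~\cite{SS}. None of our proofs depends on the refutation of ETH.

We start from a probabilistically checkable proof (PCP) that stays zero knowledge when a constant fraction of it is read. For Theorem~\ref{thm:rp}, each query reveals only a few bits of this proof, so the oracle can be simulated. Theorem~\ref{thm:main} packs $1/\eps^2$ proof bits into each cluster, and a query may now reveal a threshold function of all of them. We show that the answers are still almost independent of the witness behind the proof. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:enc} constructs the PCP.

\paragraph{Related Works}
Kushagra et al.~\cite{KBI} proved an ETH-based query lower bound for a promise version of correlation clustering. Zero-knowledge PCPs are due to Kilian et al.~\cite{KPT}, and Gur et al.~\cite{GOS} obtained perfect zero knowledge with a constant number of non-adaptive checks. Park and Fan~\cite{PF} tolerate the reading of an inverse polylogarithmic fraction of the proof. Using their theorem would bring back the $\mathrm{polylog}\,k$ loss, so we prove the version we need.

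Our construction follows Dinur's alternation of gap amplification and alphabet reduction~\cite{Din}. Amplification by fault-tolerant routing comes from Bafna et al.~\cite{BMVY}, and Bafna, Nguyen and Zhang~\cite{BNZ} combine it with multiparty computation in the quantum setting. Obtaining zero knowledge from the views of imagined parties is an idea of Ishai et al.~\cite{IKOS}. The arithmetization and random masking follow~\cite{BFLS,BS,BCGV}. Lemma~\ref{lem:char} is in the spirit of parity-resilient circuits~\cite{GIMSS} and of bounded independence plus noise~\cite{HLV}. The last step of Theorem~\ref{thm:main} combines the two-witness argument of Feige and Shamir~\cite{FS} with Ko's tournament argument~\cite{Ko}.

\section{Query Lower Bounds}\label{sec:lower}

A \emph{witness} for a Boolean circuit $\phi$ is an input that it accepts. By a \emph{formula} we mean a CNF with one to three distinct variables per clause and each variable in at most five clauses.

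\begin{definition}\label{def:enc}
An \emph{$\alpha$-encoding} of $\phi$ is a formula $\Psi$ on $N$ variables together with three polynomial time procedures.
\begin{enumerate}
\item The \emph{prover} maps a witness to a random satisfying assignment $x$ of $\Psi$.
\item The \emph{decoder} maps every assignment that violates at most $\alpha N$ clauses to a witness.
\item The \emph{simulator} is given no witness and answers up to $\alpha N$ adaptive queries for values of variables. For every witness, the answers have exactly the distribution they would have if read from $x$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:enc}
There are a constant $\alpha_0>0$ and a randomized polynomial time algorithm that, given $\phi$, outputs with probability at least $0.99$ an $\alpha_0$-encoding of $\phi$ with $N\ge|\phi|$.
\end{theorem}

We prove this in Section~\ref{sec:enc}. In the present section $\Psi$ is such an encoding, $N$ is large, and all implied constants are absolute.

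\subsection{Restricting Vertices to Lists}

A \emph{list instance} has $k$ labels and a signed complete graph on a set of \emph{light} vertices, each with a nonempty list of labels. It is \emph{$(d,W)$-bounded} if every list has at most $d$ labels, every label is on at most $W$ lists, and the endpoints of every positive edge have intersecting lists. A \emph{placement} gives each light vertex a label from its list. Its \emph{score} is the sum of the signs $\pm1$ over pairs of light vertices with the same label.

To obtain a clustering instance, add for each label an \emph{anchor}, which is a positive clique on $A=(d+1)W$ vertices. Join each light vertex positively to the anchors on its list, and make all other new edges negative. A placement then defines a clustering with $k$ clusters.

\begin{lemma}\label{lem:list}
Every clustering, with any number of clusters, can be changed in polynomial time into a placement of no greater cost. The cost of a placement is at most $d(d+1)kW^2$, and equals a fixed number minus its score.
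\end{lemma}

\begin{proof}
The vertices of an anchor have identical signs to the rest of the graph. Move them all to the cluster of the one with the fewest disagreements outside the anchor. This does not increase the cost, and we do it for each anchor in turn. If two anchors now share a cluster, move one of them to a new cluster. This saves at least $A^2$ and loses at most $AW$.

Finally, simultaneously move every light vertex that is not with an anchor on its list to such an anchor. Each moved vertex saves at least $A$ disagreements with anchors. Afterwards any light vertex disagrees with at most $W$ negative and $dW$ positive light edges, at most $A$ in total. So the cost does not increase.

In a placement, a light vertex with list $\Lambda$ has exactly $(|\Lambda|-1)A$ disagreements with anchors. The disagreements among light vertices equal the number of positive light edges minus the score. There are at most $kW$ light vertices, each in at most $dA$ disagreements. \qed
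\end{proof}

\subsection{The Bound Under $\NP\ne\RP$}

\begin{lemma}\label{lem:local}
For $40\le k\le N$, an instance of $\MDA[k]$ with the following properties can be built from $\Psi$ in polynomial time.
\begin{enumerate}
\item Every satisfying assignment $x$ defines an optimal clustering, in which the cluster of each vertex depends on at most three variables of $x$.
\item The optimal cost is at most $CN^2/k$ for an absolute constant $C$. If $\Psi$ is satisfiable, every $(1+\eps)$-approximate clustering yields in polynomial time an assignment violating at most $\eps CN^2/k$ clauses.
\end{enumerate}
\end{lemma}

\begin{proof}
Form $\lfloor k/2\rfloor$ disjoint pairs of labels. Assign each variable in turn to a least used pair among those not assigned to a variable sharing a clause with it. At most ten pairs are excluded, so at least $k/5$ are available. Hence no pair receives more than $5N/k+1$ variables. The two labels of a variable's pair stand for its two values.

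Each variable gets a light vertex, called a token, whose list is its pair. Each clause gets a token whose list consists of the labels that stand for its literals being true. A clause token is positive to the tokens of its variables. The largest number $U$ of tokens listing one label is at most $6(5N/k+1)\le36N/k$. For each token with list $\Lambda$, add $|\Lambda|-1$ fillers with the same list. For a label listed by $u$ tokens, add $U-u$ fillers listing only that label. All other light edges are negative. The instance is $(3,3U)$-bounded and has $kU$ light vertices, so Lemma~\ref{lem:list} gives the cost bound.

Consider a placement with $n_i$ light vertices at label $i$. Its variable tokens define an assignment. A clause token shares its label with at most one token of its variables, and with none if the clause is violated. So the score is at most
\[
2\cdot(\text{number of satisfied clauses})-\sum_i\binom{n_i}{2}.
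\]
Given a satisfying $x$, place variable tokens according to $x$ and clause tokens at their first true literal. Place the fillers of each token, in a fixed order, on the other labels of its list. Then equality holds and every $n_i=U$, so this placement is optimal. A placement whose assignment violates $v$ clauses costs at least $2v$ more. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rp}]
Suppose such an algorithm exists. Given $\phi$, construct $\Psi$ and put $j=\lceil CN/\alpha_0\rceil$. For small $\eps_0$ we have $k_j\le2j\eps_0\le N$. Run the algorithm on the instance of Lemma~\ref{lem:local} with $k=k_j$, and answer each query by asking the simulator for at most six variables. This takes at most $12cj\le\alpha_0N$ simulator queries when $c$ is small.

If $\phi$ is satisfiable, the run is distributed as if the oracle had fixed the optimal clustering defined by the prover's output. With probability $2/3$ we therefore get an assignment violating at most $\eps_jCN^2/k_j\le\alpha_0N$ clauses, and the decoder returns a witness. We stop at the polynomial time bound and accept only if we hold a witness. Thus $\NP=\RP$. \qed
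\end{proof}

For fixed $\eps$ these instances have $\mathrm{OPT}=O(N)$, and Lemma~\ref{lem:list} allows any number of clusters. This gives the $\Omega(\mathrm{OPT})$ bound stated in the introduction.

\subsection{Hiding the Witness from Linear Forms}

For Theorem~\ref{thm:main}, we first replace $\Psi$ by equations, each saying that exactly one of a few bits equals $1$.

Represent each variable as the majority of five \emph{share} bits. Each share $y$ has a \emph{complement} bit $\bar y$ and an equation $y+\bar y=1$. A clause is now a function of at most $15$ shares. Write it as a conjunction of disjunctions, one for each rejected assignment of these shares. For each such disjunction $l_1\vee\dots\vee l_h$, add \emph{choice} bits $c_i$, \emph{slack} bits $s_i$, and the equations
\[
c_1+\dots+c_h=1,\qquad \bar l_i+c_i+s_i=1\quad(1\le i\le h).
\]
There are $M=\Theta(N)$ bits. Each equation has at most $15$ bits, and bit $e$ lies in $d_e$ equations, where $1\le d_e\le d$ for a constant $d\ge15$. If a bit vector violates $v$ equations, the majorities of its shares violate at most $5v$ clauses.

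A witness $w$ defines a random solution $z\in\{0,1\}^M$ as follows. Run the prover to get $x$. Independently for each variable, choose uniform shares with the right majority. Independently for each disjunction, choose a uniform true literal and set its choice bit. The equations determine the other bits. Write $\Ex_w$ for expectation over $z$. A \emph{character} is a function $z\mapsto e^{i\langle\theta,z\rangle}$ with $\theta\in\mathbb R^M$.

\begin{lemma}\label{lem:char}
There is a constant $\kappa>0$ such that $|\Ex_w\chi-\Ex_{w'}\chi|\le2^{-\kappa N}$ for every character $\chi$ and all witnesses $w,w'$.
\end{lemma}

\begin{proof}
On solutions, the complement bits, the slack bits and the first choice bit of each disjunction are affine functions of the remaining bits. Up to a constant phase, we may therefore assume that $\theta$ is supported on the remaining bits and lies in $[-\pi,\pi]^M$. Call a coordinate \emph{large} if $|\theta_e|>\delta$, for a small constant $\delta$.

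Suppose first that at most $\delta N$ coordinates are large. The other coordinates contribute a linear form $L(z)$ with $|L(z)|\le\delta M$. Replace $e^{iL}$ by its Taylor polynomial of degree $\lceil6\delta M\rceil-1$. The error is at most $(e/6)^{6\delta M}$. The resulting approximation to $\chi$ is a linear combination of functions of at most $\delta N+6\delta M$ bits each. Given $x$, the joint law of any $b$ bits depends on at most $3b$ variables of $x$. Fix $\delta$ so that $3(\delta N+6\delta M)\le\alpha_0N$. By the existence of the simulator, each of these functions has the same expectation under $w$ and $w'$.

Now suppose that more than $\delta N$ coordinates are large. For a large coordinate $e$, let $T_e$ consist of its variable if $e$ is a share, and of the variables of its clause if $e$ is a choice bit. The \emph{region} of $e$ consists of the shares of $T_e$ and the choices in all clauses meeting $T_e$. Greedily select $\Omega(\delta N)$ large coordinates so that their sets $T_e$ are disjoint and no clause meets two of them. Condition on $x$ and on all shares and choices outside the selected regions. The regions are then independent. Within a region, every configuration with the right majorities and true chosen literals has probability $\Omega(1)$.

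Each selected region has two such configurations whose values of $\langle\theta,z\rangle$ differ by exactly $\theta_e$.
\begin{itemize}
\item If $e$ is a share, set the other four shares to the value of the variable. Both values of $e$ then satisfy all disjunctions, so each disjunction has a true literal not involving $e$. Choose these literals and flip $e$.
\item If $e$ is a choice bit $c_i$, then $i\ne1$. Make $l_1$ and $l_i$ both true, which is possible because two shares never determine a majority of five. Switch the choice between them.
\end{itemize}
So each region contributes a factor of modulus $1-\Omega(\delta^2)$ to the conditional expectation of $\chi$. Both expectations are therefore $e^{-\Omega(\delta^3N)}$ in modulus. \qed
\end{proof}

Let $\|f\|$ be the infimum of $\sum_j|a_j|$ over all ways of writing $f=\sum_ja_j\chi_j$ on the set of solutions, with the $\chi_j$ characters. This norm is submultiplicative, and Lemma~\ref{lem:char} gives
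\begin{equation}\label{eq:norm}
|\Ex_wf-\Ex_{w'}f|\le2^{-\kappa N}\|f\|.
\end{equation}
A Boolean function of $O(1)$ bits has norm $O(1)$. A threshold of an integer affine form with values in $[-R,R]$ has norm $O(\log R)$. Indeed, the absolute Fourier coefficients of an interval in $\mathbb Z_{2R+1}$ sum to $O(\log R)$.

\subsection{The Bound Under $\NP\not\subseteq\Ppoly$}

The next reduction puts $B$ bits into each cluster and loses only a factor $\sqrt B$ in the approximation gap.

\begin{lemma}\label{lem:dense}
For every fixed integer $B\ge2$, an instance of $\MDA[k]$ with $k=\Theta(N/B)$ and the following properties can be built in polynomial time.
\begin{enumerate}
\item Every solution $z$ defines an optimal clustering. The answer to each same-cluster query, as a function of $z$, has norm $O(\log^2B)$.
\item If $\Psi$ is satisfiable, every $(1+\eps)$-approximate clustering yields in polynomial time an assignment violating $O(\eps\sqrt B+1/\sqrt B)N$ clauses.
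\end{enumerate}
\end{lemma}

\begin{proof}
Colour the bits with $O(1)$ colours so that the bits of each equation have distinct colours. Cut the colour classes into $M/B+O(1)$ \emph{blocks} of at most $B$ bits. Split the equations into as few \emph{depots} of at most $B$ equations as possible. The labels are the blocks, the depots, and one \emph{exit} for each block. Thus $k=\Theta(N/B)$. Identify the bits of each block with distinct elements of $[B]$, and put $\mu=2^B$. The light vertices are as follows.
\begin{itemize}
\item Each equation has $\mu$ \emph{tokens}, which list the blocks of its bits.
\item Each occurrence of a bit $e$ in an equation has $\mu$ \emph{blanks}, which list the block of $e$ and the depot of the equation.
\item Each block $b$ and vector $r\in\{\pm1\}^B$ have $B$ \emph{observers}, which list $b$ and its exit.
\item Block $b$ has $\mu(dB-\sum_{e\in b}d_e)$ \emph{padding} vertices, and a depot with $h$ equations has $\mu(dB-h)$. They list only that label.
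\end{itemize}
For $e\in b$, an observer of $(b,r)$ has sign $r_e$ to the tokens of equations containing $e$, and sign $-r_e$ to the blanks of $e$. This is well defined because an equation has at most one bit in $b$. The observer is positive to exactly half of the padding of $b$. All other light edges are negative. The instance is $(d,O(\mu B))$-bounded, so $\mathrm{OPT}=O(k\mu^2B^2)$.

\emph{The score.} Fix a placement. For $e\in b$, let $\mu\ell_e$ be the number of tokens of equations containing $e$ that are at $b$, minus the number of blanks of $e$ at $b$. Then $|\ell_e|\le d_e$. Let $\ell^b$ and $d^b$ be the vectors of these numbers for $e\in b$, padded with zeros to length $B$. Suppose label $i$ holds $o_i$ observers and $n_i$ other light vertices. The score is
\begin{equation}\label{eq:score}
-\sum_i\binom{n_i}2-\sum_i\binom{o_i}2
+\mu\sum_b\ \sum_{\text{observers of }(b,r)\text{ at }b}\langle r,\ell^b\rangle .
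\end{equation}
Put $\Phi(\ell)=\Ex_r|\langle r,\ell\rangle|$ for uniform $r$. Block $b$ contributes at most $\frac12B\mu^2\Phi(\ell^b)$ to the last term. The function $\Phi$ is convex and even in each coordinate, so $\Phi(\ell^b)\le\Phi(d^b)$.

\emph{Optimal placements.} Given a solution $z$, send the tokens of each equation to the block of its true bit. Send the blanks of false bits to their blocks, and the blanks of true bits to their depots. Then $\ell_e=d_e(2z_e-1)$, and $n_i=\mu dB$ at every block and depot. Send an observer of $(b,r)$ to $b$ if $\langle r,\ell^b\rangle>0$, or if this product is zero and $r_1=1$. Send it to the exit otherwise. By the symmetry $r\mapsto-r$, the observers of each block split evenly.

This placement maximizes all three terms of~\eqref{eq:score} at once, so it is optimal. The label of a vertex is a function of at most $15$ bits, or a threshold of an integer affine form with values in $[-dB,dB]$. The answer to a query is a sum of at most $15$ products of two label indicators. This proves the first property.

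\emph{Decoding.} Turn a $(1+\eps)$-approximate clustering into a placement. By the preceding bounds,
\[
\sum_b\bigl(\Phi(d^b)-\Phi(\ell^b)\bigr)\le\frac{2\eps\,\mathrm{OPT}}{B\mu^2}=O(\eps kB).
\]
We use the $L^1$ Berry--Esseen theorem~\cite{Gol}: a sum of independent centred variables $X_i$ of total variance $\sigma^2$ is within Wasserstein distance $\sum_i\Ex|X_i|^3/\sigma^2$ of $N(0,\sigma^2)$. It gives $|\Phi(\ell)-\sqrt{2/\pi}\,\|\ell\|_2|\le d$ whenever $\|\ell\|_\infty\le d$.

Call $e$ \emph{deficient} if $|\ell_e|\le d_e-1/15$, and let $\Delta$ be the number of deficient bits. Such a bit has $d_e^2-\ell_e^2\ge1/15$. Hence $\sum_b(\|d^b\|_2-\|\ell^b\|_2)\ge\Delta/(30d\sqrt B)$, and
\[
\Delta=O(\eps kB^{3/2}+k\sqrt B)=O(\eps\sqrt B+1/\sqrt B)\,N .
\]
Set $z_e=1$ exactly when $\ell_e>0$. Consider an equation with no deficient bit. Each of its true bits receives more than $14/15$ of its tokens, and each of its false bits receives less than $1/15$. So it has exactly one true bit. At most $d\Delta$ equations, and hence at most $5d\Delta$ clauses, are violated. \qed
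\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Suppose such an algorithm exists for some $\eps\le\eps_0$. Take $B=\lfloor\gamma/\eps^2\rfloor$. Choose the constant $\gamma$, and then $\eps_0$, so that the bound in Lemma~\ref{lem:dense}(2) is at most $\alpha_0N$. The algorithm makes at most $q=O(cN/\log\log B)$ queries on the resulting instance.

Consider the following experiment for a circuit $\phi$ and a witness $w$. Construct the encoding and the instance, neither of which depends on $w$. Sample $z$ from $w$, run the algorithm with the clustering defined by $z$ as its oracle, and decode the result. The output is a witness with probability at least $0.66$.

Fix a valid encoding and the algorithm's coins. There are at most $2^q$ sequences of answers, and the indicator of each has norm at most $(O(\log^2B))^q$. By~\eqref{eq:norm}, replacing $w$ with another witness changes the law of the answers by at most $2^{O(q\log\log B)-\kappa N}$ in total variation. This is $o(1)$ if $c$ is a small enough absolute constant. So the outputs of the experiment for any two witnesses are within distance $0.02$.

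Now fix a witness $w_\psi$ for each satisfiable circuit $\psi$ with a description of $s$ bits, where $s$ is large. For distinct $\psi,\psi'$, let $\phi$ be their disjunction on disjoint inputs, written in lexicographic order. Both $w_\psi$ and $w_{\psi'}$, padded with zeros, are witnesses for $\phi$. Say that $\psi$ \emph{helps} $\psi'$ if the experiment on $(\phi,w_\psi)$ produces a witness for $\psi'$ with probability at least $0.3$. If $\psi$ does not help $\psi'$, that experiment produces a witness for $\psi$ with probability at least $0.36$. The experiment on $(\phi,w_{\psi'})$ then does so with probability at least $0.34$, so $\psi'$ helps $\psi$.

It follows that every set of satisfiable circuits has a member that helps at least half of the others. Choosing greedily, we obtain at most $s+1$ circuits such that every satisfiable circuit is chosen or is helped by a chosen one. Take these circuits and their witnesses as advice. On input $\psi'$, accept if it is in the advice. Otherwise run the experiment with each advice circuit, and accept if a witness for $\psi'$ appears. Sampling $z$ with fair coins introduces only negligible error. This is a polynomial time algorithm with polynomial advice and one-sided error. Amplifying it and fixing its coins gives $\NP\subseteq\Ppoly$. \qed
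\end{proof}

\section{Zero-Knowledge Encodings for $\mathsf{SAT}$}\label{sec:enc}

We turn circuit checks into clauses in the usual way, with one new variable per gate. When a formula is required, we also replace each variable by a cycle of copies tied by implications. Theorem~\ref{thm:enc} follows from one amplification step.

\begin{lemma}\label{lem:amp}
There is $\alpha_0>0$ such that for $\alpha<\alpha_0$, an $\alpha$-encoding with $N\ge1/(2\alpha)$ variables can be turned into an $\alpha^{5/6}$-encoding with more than $N$ and at most $N\alpha^{-O(1)}$ variables. The construction takes time $\mathrm{poly}(N)$ and fails with probability at most $2^{-N}$. Each new procedure uses one run of the old procedure and $\mathrm{poly}(N)$ additional time.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:enc}]
Convert $\phi$ to a formula with $N_0\ge\max(|\phi|,8)$ variables. It is a $1/(2N_0)$-encoding, since no violation and no query is allowed. Apply Lemma~\ref{lem:amp} until the parameter reaches $\alpha_0$. The exponents $(5/6)^i$ have a bounded sum, so the final size is $N_0^{O(1)}$. The total failure probability is at most $2^{1-N_0}<0.01$. \qed
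\end{proof}

The rest of the section proves Lemma~\ref{lem:amp}, with $\alpha$ assumed small. We pass through encodings whose variables are arrays. A \emph{system} over a field $F$ of characteristic two has arrays $a_u:I\to F$, where the \emph{index space} $I$ is a vector space over $\mathbb F_2$. An \emph{equation} is a condition
\[
Q_\xi\bigl(a_{u_1}(\xi+\delta_1),\dots,a_{u_l}(\xi+\delta_l)\bigr)=0\quad\text{for all }\xi\in I,
\]
where the $\delta_j\in I$ are given shifts and the $Q_\xi$ are given polynomials of degree at most three. The system has \emph{width} $D$ if $1\le l\le D$ in every equation and each array occurs at most $D$ times in total. Definition~\ref{def:enc} extends to systems: $N$ counts arrays, equations replace clauses, and a query returns a whole array.

A formula is a system of width $5$ with $I=\{0\}$. A clause becomes $\prod_v(a_v-s_v)=0$, where $s_v$ is the value of $v$ that satisfies it. We read values outside $\{0,1\}$ as $0$, so a satisfied equation always gives a satisfied clause.

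\subsection{Random Polynomial Extensions}

Fix integers $m,r$, a field $E$ of size $t=2^j\ge40mr$, and an additive subgroup $A\subseteq E$ with $|A|\le r$. Let $F=E(\omega)$ have degree $(r+1)^m$ over $E$. Put
\[
p=(\omega,\omega^{r+1},\dots,\omega^{(r+1)^{m-1}}),\qquad H=p+A^m,\qquad h_i=\prod_{a\in A}(x_i-p_i-a).
\]
Let $\PP_d$ be the polynomials in $F[x_1,\dots,x_m]$ of degree at most $d$ in each variable. Every function on $H$ has an interpolant in $\PP_r$. By division, a member of $\PP_d$ that vanishes on $H$ equals $\sum_ih_ig_i$ for some $g_i\in\PP_d$.

\begin{lemma}\label{lem:hide}
Let $S\subseteq E^m$ with $|S|\le r^m$.
\begin{enumerate}
\item Every function on $H$ extends to a member of $\PP_{2r}$ that vanishes on $S$.
\item If $q\in\PP_{7r}$ vanishes on $H\cup S$, then $q=\sum_ih_ig_i$ with all $g_i\in\PP_{9r}$ vanishing on $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
By counting dimensions, some nonzero $\rho_0\in\PP_r$ with coefficients in $E$ vanishes on $S$. For $a\in A^m$, the translate $\rho_0(x+a)$ is again a nonzero member of $\PP_r$ with coefficients in $E$. Its value at $p$ is a nonzero polynomial over $E$ in $\omega$ of degree less than $(r+1)^m$. So $\rho_0$ has no zero on $H$. To extend a function $f$, multiply $\rho_0$ by the interpolant of $f/\rho_0$.

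For the second part, take $\rho\in\PP_{2r}$ equal to $1$ on $H$ and $0$ on $S$. Write $q=\sum h_iq_i$ with $q_i\in\PP_{7r}$, and $1-\rho=\sum h_iu_i$ with $u_i\in\PP_{2r}$. Then $g_i=\rho q_i+u_iq$ works. \qed
\end{proof}

Consider a solution of a system over $F$ with index space $A^m\times I'$. Its \emph{extension} consists of the following random polynomials. For each array $u$ and $\xi'\in I'$, independently choose $f_{u,\xi'}\in\PP_{2r}$ uniformly, subject to $f_{u,\xi'}(p+a)=a_u(a,\xi')$ for all $a\in A^m$.

For an equation $c$ and $\xi'\in I'$, define $q_{c,\xi'}\in\PP_{7r}$ as follows. Regard each coefficient of $Q_{(a,\xi')}$ as a function of $p+a\in H$ and replace it by its interpolant. Replace an argument with array $u$ and shift $(\delta,\delta')$ by $f_{u,\xi'+\delta'}(x+\delta)$. The equation holds exactly when all the $q_{c,\xi'}$ vanish on $H$. For each $(c,\xi')$, independently choose a uniform tuple of polynomials $g_{c,\xi',i}\in\PP_{9r}$ subject to
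\begin{equation}\label{eq:id}
q_{c,\xi'}=\sum_{i=1}^mh_i\,g_{c,\xi',i}.
\end{equation}
Both sides have total degree at most $10mr\le t/4$. So if arbitrary polynomials of the stated degrees satisfy~\eqref{eq:id} on half of $E^m$, they satisfy it identically, and $q_{c,\xi'}$ vanishes on $H$.

Call both arrays and equations \emph{nodes}. The \emph{table} of a node gives, at each point of $E^m$, the values of all its polynomials. In a system of width $D$, a node becomes \emph{heavy} once its table has been queried at more than $r^m/(D+1)$ points, counting the current query.

\begin{lemma}\label{lem:sim}
Adaptive queries to the tables can be answered in polynomial time, with exactly the right distribution, by reading only the arrays that are heavy or occur in a heavy equation.
\end{lemma}

\begin{proof}
Keep a record of exposed arrays and polynomial values, and read an array as soon as the statement permits. To expose the values of the $f_{u,\xi'}$ at a point, sample these polynomials uniformly, subject to their values on $H$ and to the record, and evaluate them. If $a_u$ has not been read, use zero on $H$. When an equation becomes heavy, expose all polynomials of its arrays, and then its own polynomials subject to~\eqref{eq:id} and the record.

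For a query at $x$ to an equation $c$ that is not heavy, first expose its arrays' values at the shifts of $x$. This determines $q_{c,\xi'}$ on the set $S$ of points queried at $c$. Find any $\tilde q\in\PP_{7r}$ that vanishes on $H$ and agrees with $q_{c,\xi'}$ on $S$. Sample the tuple $g$ uniformly, subject to $\sum h_ig_i=\tilde q$ and the record, and return $g(x)$. All these steps are linear algebra over $F$.

An unread array has at most $r^m$ exposed points. Translation by the polynomial of Lemma~\ref{lem:hide}(1) shows that the law of its values there does not depend on $a_u$. Translation by the tuple of Lemma~\ref{lem:hide}(2), applied to $q_{c,\xi'}-\tilde q$, shows that using $\tilde q$ does not change the law of $g$ on $S$.

To justify adaptivity, consider the real experiment conditioned on the record. We maintain three facts. The solution has its original law conditioned on the arrays read. Given the solution, the polynomials $f$ are independent and uniform subject to their conditions and the record. Given these, the same holds for the tuples $g$. Reading an array preserves all three facts. So does exposing a value, because its conditional law given the earlier layers depends only on the record. That law is the one we sample from. \qed
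\end{proof}

\subsection{Routing}

We next spread the tables over a sparse host graph. Put $\tau=10^{-6}$.

\begin{lemma}\label{lem:route}
Let $G$ be a digraph on $n\ge1/(2\alpha)$ nodes, with loops allowed and with in-degrees and out-degrees at most six. In randomized polynomial time one can construct
\begin{itemize}
\item a graph $K$ of degree $O(\log(1/\alpha))$ with between $n$ and $n\alpha^{-O(1)}$ vertices,
\item a power of two $t$ with $128\le t\le\alpha^{-O(1)}$, and \emph{sites} $s(v,i)\in K$ for all nodes $v$ and $i\in[t]$,
\item a path from $s(u,i)$ to $s(v,j)$ for every arc $(u,v)$ and all $i,j\in[t]$,
\end{itemize}
with each vertex of $K$ on at most $\alpha^{-O(1)}$ paths. Call an arc \emph{bad} for $X\subseteq K$ if more than $\tau t^2$ of its paths meet $X$. With probability at least $1-2^{-n}$, every $X$ with $|X|\le\alpha^{3/4}|K|$ has $O(\alpha^{9/8}n)$ bad arcs.
\end{lemma}

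\begin{proof}
We put each arc on many long cycles and route its paths the other way around them.

Add isolated nodes so that the node set $V$ has square size $n$. By K\H{o}nig's edge colouring theorem, there are six permutations $\sigma$ of $V$ such that every arc has the form $(u,\sigma u)$. We route all such pairs. The Margulis expander gives eight permutations of $V$ whose average has norm at most $5\sqrt2/8$ on functions of mean zero~\cite[Section~8]{HLW}. Let $\Gamma$ be the set of all words of a fixed length $O(\log(1/\alpha))$ in these permutations. Choose the length so that $|\Gamma|\ge\alpha^{-4}$ and
\begin{equation}\label{eq:mix}
\Ex_{u\in V,\,g\in\Gamma}\,\psi'(u)\psi(gu)\le\Ex\psi'\,\Ex\psi+\alpha^3
\qquad\text{for all }\psi,\psi':V\to[0,1].
\end{equation}
Identify $Z=\Gamma^2$ with a Boolean cube. Let $L$ be a power of two in $[\alpha^{-1/2},2\alpha^{-1/2})$.

The vertex set of $K$ is $V\times Z$. Each fibre $\{x\}\times Z$ carries the cube edges. We join $(x,z)$ to $(\pi x,z)$ for each of the eight expander permutations and the six permutations $\sigma$. Sites are indexed by $\Gamma\times Z$, with $s(v,(g,y))=(gv,y)$. Thus $t=|\Gamma|^3$.

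\emph{Chains.} Do the following for each $\sigma$. Choose independent uniform permutations $\pi_{a,x}$ of $Z$, for $a\in[L]$ and $x\in V$. A \emph{chain} starts at each $(x_0,z_0)\in V\times Z$ and takes $L$ steps, given by
\[
z_a=(g_a,g'_a)=\pi_{a,x_{a-1}}(z_{a-1}),\qquad u_a=g_a^{-1}x_{a-1},\qquad x_a=g'_a\sigma u_a .
\]
Its \emph{trace} is the walk in $V$ that follows these words letter by letter, going through $x_{a-1},u_a,\sigma u_a,x_a$ in step $a$. It has $P=O(L\log(1/\alpha))$ positions. Add to $K$ a \emph{bridge} edge from $(x_0,z_0)$ to $(x_L,z_L)$. Each step is a bijection of $V\times Z$. So the bridges add at most two to each degree, and for each $(a,u,g,g')$ exactly one chain has $(u_a,g_a,g'_a)=(u,g,g')$.

Let $v$ be a position of the trace at or before $x_{a-1}$, or at or after $x_a$. We claim that with probability $1-2^{-n}$, for all $\sigma$, all such $(a,v)$, all $Y\subseteq V$ and all $\psi:V\to[0,1]$,
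\begin{equation}\label{eq:chain}
\Ex_{\text{chain}}\,1_Y(u_a)\psi(v)\le\frac{|Y|}{n}\,\Ex\psi+2\alpha^3 .
\end{equation}
By linearity it suffices to treat indicator functions $\psi$. When the $\pi_{a,x}$ are random too, the words of a uniform chain are independent and uniform, and $u_a$ is uniform and independent of them. The node at position $v$ is the image of $g_au_a$ or of $g'_a\sigma u_a$ under a permutation determined by the other steps. So by~\eqref{eq:mix} the left side has mean at most $(|Y|/n)\Ex\psi+\alpha^3$.

Reveal the $Ln|Z|$ entries of the permutations one at a time. A transposition in one permutation alters two chains, so the martingale differences of the number of counted chains are at most $2$. By Azuma's inequality, \eqref{eq:chain} fails with probability at most $\exp(-\alpha^6n|Z|/(8L))\le e^{-n/\alpha}$. A union bound over at most $6LP4^n$ choices proves the claim.

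\emph{Paths.} Fix a map $Z\to[L]$ with fibres of equal size. Given the pair $(u,\sigma u)$ and site indices $(g,y),(g',y')$, let $a$ be the image of $y\oplus y'$. Take the chain determined by $(a,u,g,g')$. From $(gu,y)$, follow its trace backwards to $(x_0,y)$. Move to $(x_0,z_0)$ by correcting bits in a fixed order, cross the bridge, and move to $(x_L,y')$ in the same way. Follow the trace backwards to $(g'\sigma u,y')$, and finally erase any cycles. At most $P|Z|$ chains visit a given node, and each chain serves $|Z|^2$ paths. This bounds the number of paths through a vertex.

\emph{Bad arcs.} Fix $X$ of density $\beta\le\alpha^{3/4}$. Suppose that for some $\sigma$, more than $\alpha^{9/8}n$ pairs $(u,\sigma u)$ are bad. Since $n\ge1/(2\alpha)$, we can choose a set $Y$ of their tails with density $\nu\in(\alpha^{9/8},3\alpha]$. Pick $u,g,y,g',y'$ uniformly. The event that $u\in Y$ and the path meets $X$ has probability at least $\tau\nu$. The resulting pair (chain, $a$) is uniform. It is independent of $y$, and it is independent of $y'$.

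Apply~\eqref{eq:chain} with $\psi(x)$ the density of $X$ in the fibre of $x$. The parts of the path along the trace contribute at most $P(\nu\beta+2\alpha^3)$ to the probability of the event.

For a chain, let $\theta\in[0,2]$ be the sum of the probabilities, over $y$ and over $y'$, that its two cube paths meet $X$. Each position on a cube path is uniform in $K$ when the chain is uniform, so $\Ex\theta=O(\beta\log(1/\alpha))$. Let $J$ be the number of indices $a$ with $u_a\in Y$. The cube paths contribute at most $\Ex[\theta J]/L$. We have $\theta J\le\theta+J(J-1)$, and~\eqref{eq:chain} gives $\Ex J(J-1)\le L^2(\nu^2+2\alpha^3)$. Therefore
\[
\tau\nu\le P(\nu\beta+2\alpha^3)+O\bigl(\beta\log(1/\alpha)/L\bigr)+L(\nu^2+2\alpha^3)
=O\bigl(\alpha^{1/8}\log(1/\alpha)\bigr)\,\nu .
\]
This is impossible for small $\alpha$. \qed
\end{proof}

We use the following theorem of Polishchuk and Spielman~\cite{PS}. Let $R,C:E^2\to F$, where the rows of $R$ and the columns of $C$ have degree at most $d$. If they differ on less than a $\delta^2$ fraction of the points and $t>2\delta t+2d$, then some member of $\PP_d$ agrees with both outside a $2\delta^2$ fraction.

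\begin{lemma}\label{lem:spread}
There is an absolute constant $C_0$ such that the following holds for every power of two $s\ge\alpha^{-C_0}$. With failure probability at most $2^{-N}$, an $\alpha$-encoding with $N\ge1/(2\alpha)$ variables can be turned into an $(\alpha^{3/4}/6)$-encoding by a system over any prescribed finite field of characteristic two. The system has $|I|=s^3$, width $O(\log s)$, and between $N$ and $N\alpha^{-O(1)}$ arrays.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:route} to the digraph whose nodes are the variables and clauses. It has a loop at each node and an arc from each variable to each clause containing it. Take the extension of the formula with $m=2$, $|E|=t$, $r=t/128$ and $A=\{0\}$. Identify $[t]$ with $E$.

Every vertex on the path from $s(u,i)$ to $s(v,j)$ stores a copy of entry $(i,j)$ of the table of $u$. We impose three kinds of checks.
\begin{itemize}
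\item Consecutive copies on a path agree.
\item At $s(u,i)$, the first copies for the different arcs out of $u$ give the same row $i$, and this row has the proper degree.
\item At $s(v,j)$, the last copies for the loop at $v$ form a column of the proper degree. If $v$ is a clause, the last copies for the arcs into $v$ satisfy~\eqref{eq:id} at every point $(i,j)$.
\end{itemize}
Convert these checks into clauses, storing the gate values at a vertex involved in the check. Each host vertex now stores at most $\alpha^{-C_0}$ bits, which we pad to $s$ bits. In the prover's assignment they are determined by the table entries on paths through the vertex. Each clause lies within one host vertex or two adjacent ones.

\emph{Simulation.} Suppose the contents of a set $X$ of at most $\alpha^{3/4}|K|$ host vertices are queried adaptively. Answer using Lemma~\ref{lem:sim}. A node with no bad outgoing arc is queried at no more than $6\tau t^2\le r^2/6$ points, so it is not heavy. Hence only $O(\alpha^{9/8}N)\le\alpha N$ variables are read, and the old simulator supplies them.

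\emph{Decoding.} Suppose all checks that do not touch such a set $X$ hold. Call a node good if it is on no bad arc. For each polynomial of a good node, let $R$ and $C$ be the matrices of first and last copies for its loop. Replace rows of $R$ and columns of $C$ of the wrong degree by zero. The matrices agree wherever the path avoids $X$, so they differ on at most a $\tau$ fraction. Some polynomial of the proper degree therefore agrees with both outside a $4\tau$ fraction. It differs from $R$ in at most $8\tau t$ rows, so Reed--Solomon decoding of the columns of $R$ finds it. We run this at every variable and evaluate at $p$, using zero if decoding fails.

Suppose a clause and its variables are good. At most four arcs and five polynomials are involved, so the decoded polynomials satisfy~\eqref{eq:id} outside a $24\tau$ fraction of the points. Hence the clause is satisfied. Only $O(\alpha^{9/8}N)\le\alpha N$ clauses are violated, and the old decoder applies.

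\emph{Conversion to a system.} Index the bits of each host vertex $w$ by a space $J$ of size $s$, and put $I=J^3$. Give $w$ three arrays, where $a_{w,l}(\xi_1,\xi_2,\xi_3)$ is meant to be bit $\xi_l$ of $w$. Require $a_{w,l}$ to be invariant under shifts by the basis vectors of the other two factors. Require the three arrays to agree when $\xi_1=\xi_2=\xi_3$.

Repeat literals so that each clause has three. The \emph{type} of a clause consists of the host vertices $w_1,w_2,w_3$ of its bits and their satisfying values $b_1,b_2,b_3$. Each type gives one equation. It is $\prod_l(a_{w_l,l}(\xi)-b_l)=0$ at those $\xi$ that index a clause of this type, and is trivial at all other $\xi$. Each host vertex is in $O(\log(1/\alpha))$ types, so the width is $O(\log s)$.

There are $3|K|$ arrays, and each equation or query involves at most two host vertices. So $(\alpha^{3/4}/6)\cdot3|K|$ violations or queries involve a set $X$ of the size treated above. \qed
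\end{proof}

\subsection{Shrinking the Arrays}

It remains to return to bits at a small loss. We need a simple low-degree test.

\begin{lemma}\label{lem:test}
Let $d\le t/(4m)$ and $T:E^m\to F$. Suppose that $T$ fails to have degree at most $d$ on exactly $\eta t^{m-1}$ axis-parallel lines, where $\eta\le2^{-m}/t$. Then one can find, in polynomial time, a member of $\PP_d$ that differs from $T$ on at most an $\eta$ fraction of the points.
\end{lemma}

\begin{proof}
Use induction on $m$, the case $m=1$ being trivial. At least half of the hyperplanes $x_m=a$ have parameter at most $2\eta$. Decode $d+1$ of them and interpolate to get $f\in\PP_d$. Then $f=T$ on every low-degree line in direction $m$ that avoids the errors in these hyperplanes. So the fraction $\delta$ of points where $f\ne T$ is at most $(2d+3)\eta\le1/2$.

On a low-degree line, the fraction $e$ of errors is zero or at least $1-d/t$, so $e(1-e)\le ed/t$. The Efron--Stein inequality for the error indicator gives $\delta(1-\delta)\le\eta/4+md\delta/t\le\eta/4+\delta/4$. Thus $\delta\le\eta$. \qed
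\end{proof}

\begin{lemma}\label{lem:pack}
Fix $m$. Let $|A|=r$ be large in terms of $m$, and let $40mr\le t<80mr$. A $\beta$-encoding by a system over $F$ with $N$ arrays, index space $A^m\times I'$ and width $D\le2m^2t$ can be turned into a $(\beta/t^6)$-encoding by a system over $F$ with index space $I'$. The new system has width $D+mt$ and between $t^mN$ and $(1+mD)t^mN$ arrays.
\end{lemma}

\begin{proof}
Take the extension. For each $x\in E^m$, the new arrays are $\xi'\mapsto f_{u,\xi'}(x)$ and $\xi'\mapsto g_{c,\xi',i}(x)$. For each $c$ and $x$, identity~\eqref{eq:id} at $x$ is a new equation. For each $u$, each $(c,i)$ and each axis-parallel line, we add fewer than $t$ linear equations expressing the degree bound on that line. The old system has at most $DN$ equations, so the size and width are as stated.

We must handle $b=O(\beta Nt^{m-5})$ violations or queries, where constants may depend on $m$. After $b$ queries, Lemma~\ref{lem:sim} has read at most $D(D+1)b/r^m\le\beta N$ old arrays, so the old simulator suffices.

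For decoding, call an old node good if at most $t^{m-3}$ of the new equations belonging to it are violated. Lemma~\ref{lem:test} recovers each polynomial of a good node to within a $t^{-2}$ fraction of the points. Restrict the recovered polynomials to $H$, and use zero at the other nodes. If an equation and its arrays are good, then~\eqref{eq:id} holds for each $\xi'$ outside a fraction $(D+m)t^{-2}+t^{-3}<1/2$, so the old equation holds. At most $Db/t^{m-3}\le\beta N$ old equations are violated, and the old decoder applies. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:amp}]
Let $m$ be a large constant divisible by three. Let $r$ be the least power of two with $s=r^{m^2/3}\ge\alpha^{-C_0}$, and choose $t,E,A,F$ as in Lemma~\ref{lem:pack}. Then $t=\Theta(m\alpha^{-3C_0/m^2})$. Lemma~\ref{lem:spread} gives a system over $F$ with index space $A^{m^2}$ and, for small $\alpha$, width at most $t$. Apply Lemma~\ref{lem:pack} $m$ times. We get an $(\alpha^{3/4}t^{-6m}/6)$-encoding of width $D\le2m^2t$ in which each array is one element of $F$.

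An element of $F$ has at most $t^{m+1}$ bits, so each equation is checked by a Boolean circuit of size $t^{O(m)}$. Convert these checks into a formula, and decode each array from fixed copies of its bits. Each violated clause spoils at most $D$ equations, and each new variable is a function of at most $D$ arrays. The formula is therefore an encoding with parameter
\[
\alpha^{3/4}\,t^{-O(m)}=\Omega_m\bigl(\alpha^{3/4+O(1/m)}\bigr),
\]
where the constants in the exponents do not depend on $m$. Choosing first $m$ and then $\alpha_0$ makes this at least $\alpha^{5/6}$. Every step multiplies the size by $\alpha^{-O(1)}$, takes polynomial time, and uses each old procedure once. Only the routing can fail. \qed
\end{proof}

This completes the proof of Theorem~\ref{thm:enc}, and with it the proofs of Theorems~\ref{thm:main} and~\ref{thm:rp}.

\section{Conclusion and Open Problems}

A polynomial time $(1+\eps)$-approximation for $\MDA[k]$ needs $\Omega(k/\eps)$ same-cluster queries unless $\NP=\RP$, and nearly $k/\eps^2$ queries unless $\NP\subseteq\Ppoly$. We have not addressed the upper bound. The factor $\log\log(1/\eps)$ in Theorem~\ref{thm:main} comes only from the Fourier norm of a threshold, and we do not know how to remove it. The instances for that theorem have size exponential in $1/\eps^2$, so they do not cover fixed $k$ with $\eps$ tending to zero. It is also open whether their oracle can be simulated efficiently, which would give the nearly quadratic bound under $\NP\ne\RP$. Finally, our instances have many optimal clusterings, and it would be interesting to prove similar bounds when the optimum is unique.

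\end{document}
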